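# The price of an unknown variance in lower confidence bounds for two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The lower confidence bounds of Glynn and Infanger (Math. Program. 138:15–42, 2013) involve the variance of the cost at an unknown minimizer. Those authors suggest substituting the largest variance found at $r$ sampled points, and leave its finite-sample analysis open. This paper determines what such probing costs when the first-stage region is a $d$-dimensional polytope, recourse is relatively complete, and each probe reports a standard deviation to within a factor of two. Any bound that uses $N$ scenarios and $r$ adaptive probes, and is valid without tail assumptions, must give up order $d/(\sqrt N\log r)$, even when the cost is a random sign unaffected by the decision. Fix the confidence level, let $r$ exceed a constant, and let $N$ exceed a constant multiple of $d^2$. On programs whose noise is bounded by one, the smallest achievable deduction from the sample-average optimal value then has exact order $(1+d/\log r)/\sqrt N$. A second construction relies on probes alone and applies after any number of decomposition iterations with a fixed batch size. The number of probes it needs per trial variance level does not depend on $d$.

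**Mathematics Subject Classification** 90C15 · 62G15 · 52A41

## 1 Introduction

We study the two-stage stochastic linear program

$$z^*=\min_{x\in H} z(x),\qquad z(x)=Ef(x;\Lambda),\qquad H=\{x: Ax=b,\ x\ge 0\},\tag{1}$$

in which $\Lambda=(q,T,W,h)$ is random and

$$f(x;\Lambda)=cx+\min\{qy:\ Wy=h+Tx,\ y\ge0\}.$$

Let $d$ be the dimension of $H$, let $x^*$ be a minimizer, and put $\sigma^2(x)=\operatorname{var}f(x;\Lambda)$.

Glynn and Infanger [7] turn a single run of sampling-based decomposition into a lower confidence bound on $z^*$. Suppose that the cuts come from $M$ independent batches of $n$ scenarios. Thus $M$ is the iteration count under independent sampling, and $M=1$ under common random numbers. If $v$ is the value of the master problem, a slightly simplified form of their finite-sample bound is

$$P\left(z^*\ge v-\sigma(x^*)\sqrt{\frac{M}{\alpha n}}\right)\ge1-\alpha.\tag{2}$$

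This requires no tail assumption and does not involve $d$, but $\sigma(x^*)$ is unknown. Method 1 of [7] replaces it by the largest standard deviation observed at $r$ random points of $H$, which is justified there as $r\to\infty$. Extension 1 of [7] leaves the non-asymptotic version for future research.

The main contribution of this paper is to find what can be achieved with finite $r$. We call an evaluation of $\sigma(\cdot)$ at one point a *probe*. Our results are as follows.

- Suppose that probes are accurate to within a factor of two. Every procedure that is valid without tail assumptions must give up order $d/(\sqrt N\log r)$ on a program with $\sigma(\cdot)\equiv1$, where $N$ is the total number of scenarios (Theorem 1). The procedure may inspect all scenarios, probe adaptively, and compute without limit.
- If the probes are placed without looking at the scenarios, as in Method 1, the loss can be arbitrarily large (Proposition 1).
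- The order in Theorem 1 is attained by a bound that is valid for all programs considered, and that is informative at least when the noise is bounded and $N$ exceeds a constant multiple of $d^2$ (Theorem 2 and Corollary 1).
- For $N$ of order $d$ or more, $\sigma(x^*)$ in (2) can be replaced by a quantity found by probing alone, at the price of a factor $1+O(d/M)$ (Theorem 3 and Corollary 2). The number of probes per trial level depends only on $\alpha$.

Neither construction bounds $\sigma(x^*)$, which may be infinite. The first controls the lower semideviation at $x^*$. The second certifies that some nearly optimal point has small variance.

The procedures of Mak et al. [13] and Bayraksan and Morton [3] also estimate the variances that they use, but their guarantees are asymptotic. The finite-sample bounds of Lan et al. [10] and Guigues et al. [8] assume known constants that control costs and subgradients over all of $H$. It is remarked in [8] that no generic way of obtaining such constants is known to its authors. Some side information is necessary, by Bahadur and Savage [1]. Here it is available at only $r$ points.

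The closest geometric ideas come from bandit optimization. Bubeck and Eldan [4] and Lattimore [11] construct distributions that expose a disagreement between two convex functions with different minima; see [2] for recent progress on that subject. We borrow their device of extrapolating along rays through the unknown minimizer. They compare function values, whereas our probes reveal only variances and are placed using the sample whose error is to be bounded. The ratio $d/\log r$ also arises when a convex body is approximated by the hull of $r$ random points (Naszódi [14]).

Section 2 defines the model and proves the lower bounds. Section 3 gives the matching construction, and Sect. 4 the construction that uses probes alone. Section 5 treats extensions. We have not tuned the constants and make no claim of practical efficiency.

## 2 Confidence bounds based on variance probes: limits on accuracy

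We make the following assumptions throughout.

**A1.** $H$ is bounded and has dimension $d\ge1$. For each $x\in H$, the second-stage problem and its dual are almost surely (a.s.) feasible.

**A2.** $E|f(x;\Lambda)|<\infty$ for each $x\in H$.

Under A1, $f(\cdot\,;\Lambda)$ is a.s. convex and continuous on $H$. By convexity, $\sup_H|f(\cdot\,;\Lambda)|$ is controlled by the values at the vertices and at one relative interior point, so it is integrable. Hence $z(\cdot)$ is continuous. By Fatou's lemma, each set $\{x\in H:\sigma(x)\le s\}$ is compact. Volumes are taken in the affine hull of $H$.

Given independent and identically distributed (iid) scenarios $\Lambda_1,\dots,\Lambda_N$, write

$$f_j=f(\cdot\,;\Lambda_j),\qquad \hat z=\frac1N\sum_{j=1}^Nf_j,\qquad v_N=\min_H\hat z .$$

A probe at $\chi\in H$ returns a reply $\bar\sigma(\chi)$. The reply is *accurate* if $\sigma(\chi)\le\bar\sigma(\chi)\le2\sigma(\chi)$.

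An *$r$-probe procedure* knows $H$ and $c$ and observes $\Lambda_1,\dots,\Lambda_N$. It makes at most $r$ probes, possibly adaptively and at random, and reports $L\in[-\infty,\infty)$. It is *valid* if $P(L\le z^*)\ge1-\alpha$ for every program satisfying A1 and A2 and every way of giving accurate replies.

**Theorem 1** *Let $k=\lceil\log_2(16r)\rceil\le d+1$ and $N\ge1$. There is a program on the $d$-dimensional simplex, with only $h$ random, whose cost is a fair sign $\xi\in\{-1,1\}$ for every $x$, and which has the following property. If every probe returns the accurate reply $2$, then every valid $r$-probe procedure satisfies*

$$P\left(L\le z^*-\frac{d+1}{4k\sqrt N}\right)\ge\frac56-\alpha .$$

*Proof* Let $H=\{x\ge0:x_0+\dots+x_d=1\}$, $c=0$ and $R=3(d+1)\sqrt N$. The second stage is

$$\begin{array}{ll}\min& y_1-y_2-Ry_3\\ \text{s/t}& y_1-y_2=\xi,\quad y_3\le h',\quad y_3\le x_i+h_i\ \ (0\le i\le d),\quad y\ge0.\end{array}$$

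In the *reference program*, $h'=h_0=\dots=h_d=0$. The cost is then $\xi$, so $z^*=0$ and $\sigma(\cdot)\equiv1$.

Each set $I$ of $k$ coordinates defines an alternative program. With probability $p=1/(12N)$, independently of $\xi$, the scenario is *rare*: $h'=1$, $h_i=0$ for $i\in I$, and $h_i=1$ for $i\notin I$. Otherwise it is as in the reference program. A rare scenario costs $\xi-R\min_{i\in I}x_i$. Therefore

$$z_I^*=-\frac{pR}{k}=-\frac{d+1}{4k\sqrt N},\qquad 1\le\sigma_I^2(x)\le1+pR^2\min_{i\in I}x_i^2 .$$

Let probes of this program return $\max\{2,\sigma_I(x)\}$, which is accurate. Since $4pR^2/(d+1)^2=3$, the reply is $2$ unless $x$ lies in

$$H_I=\{x\in H:\ x_i>2/(d+1)\text{ for all }i\in I\}.$$

Fewer than half the coordinates of any $x\in H$ exceed $2/(d+1)$. So $x$ belongs to $H_I$ for at most a fraction $2^{-k}$ of the sets $I$. By averaging, there is an $I$ such that the run on the reference program probes $H_I$ with probability at most $r2^{-k}\le1/16$.

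Run the procedure on both programs with the same signs and the same internal randomization. The outputs agree unless a rare scenario is drawn or the reference run probes $H_I$. These events have total probability at most $1/12+1/16<1/6$. Validity for the alternative gives $P(L\le z_I^*)\ge1-\alpha$ there, and the result follows. □

The proof needs validity only for programs with four scenarios and fixed $q$, $T$ and $W$. On the reference program, a user who knows $\sigma(x^*)$ loses only $O(N^{-1/2})$ by applying (2) with $M=1$.

In particular, consider a bound $v_N-\eta\max_i\sigma(\chi_i)/\sqrt N$ that uses exact variances at $r$ points chosen from the sample. If it has coverage $3/4$ for all programs, it retains that coverage when the replies are enlarged. On the reference program $P(v_N<0)\le1/2$, so Theorem 1 forces $\eta\ge(d+1)/(8k)$.

Method 1 chooses its points without regard to the scenarios. Then no inflation factor suffices.

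**Proposition 1** *Suppose that a valid $r$-probe procedure places its probes without using the scenarios. For every $D>0$ there is a program on $H$ with $\sigma(\cdot)\equiv1$ such that, when all replies are $2$, $P(L\le z^*-D)\ge5/6-\alpha$.*

*Proof* Let $\psi$ be an affine map of $H$ onto $[0,32r]$. The $16r$ slabs $\{|\psi-t|<1\}$, $t=1,3,\dots,32r-1$, are disjoint. Fix one that is probed with probability at most $1/16$.

Put $R=12ND$, and let the reference cost be $\xi+R\max\{|\psi(x)-t|,1\}$. In the alternative, this is replaced by $\xi+R|\psi(x)-t|$ with probability $1/(12N)$. Both costs are of the form allowed in (1). The alternative lowers the optimal value by $D$ and leaves the variance unchanged off the slab. The coupling in the proof of Theorem 1 now applies. □

For fixed $r$, the factor $d$ does not depend on rare events if the procedure retains only averaged cuts.

**Proposition 2** *Suppose that an $r$-probe procedure on the simplex, with $c=0$, uses the scenarios only through the function $\hat z$. Assume that it is valid for programs whose costs are affine in $x$ and jointly normal. There is such a program, with $\sigma(\cdot)\equiv1$, on which, when all replies are $2$,*

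$$P\left(L\le z^*-\frac{d}{8r\sqrt N}\right)\ge\frac78-7\alpha .$$

*Proof* Put $R=d/(8r)$ and $\delta=R/\sqrt N$. Let $G$ be normal with mean $-\delta$ and variance $\delta^2$, so that $P(G>0)>1/7$. Draw $\mu_1,\dots,\mu_d$ independently from the law of $G$ given $G>0$, and hold them fixed. The reference cost is $\xi+\sum_{i=1}^d\mu_ix_i$ with $\xi$ standard normal, and its optimal value is $0$.

A point of the simplex has at most $R$ coordinates above $1/R$. So there is an $i\ge1$ such that, averaged over $\mu$, the reference run probes $\{x_i>1/R\}$ with probability at most $rR/d=1/8$.

For the alternative, replace $\mu_i$ by a coefficient drawn afresh in each scenario from the normal law with mean $-\delta$ and variance $R^2$. The optimal value is now $-\delta$, and the reply $2$ is accurate on $\{x_i\le1/R\}$. The sample mean of the new coefficient is distributed as $G$. Given that it is positive, $\hat z$ has the same law as in the reference run, averaged over $\mu$. Hence

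$$\alpha\ge\tfrac17\left(P(L>-\delta)-\tfrac18\right),$$

where $P$ refers to the averaged reference run. Some fixed $\mu$ therefore has the stated property. □

## 3 Confidence bounds based on variance probes: attaining the limit

Our constructions need less than accurate replies.

**A3.** Given the scenarios, the earlier probes and the point $\chi$, the reply satisfies $\bar\sigma(\chi)\ge\sigma(\chi)$ with probability at least $1/2$.

Write $\hat\sigma^2(x)=N^{-1}\sum_j(f_j(x)-\hat z(x))^2$. The following procedure has parameters $s>0$, $\beta\in(0,1)$ and $u>0$, and takes $N$ even.

**Procedure 1**

1. Let $\hat z'$ be the average of $f_1,\dots,f_{N/2}$, and set $S=\{x\in H:\hat z'(x)\le\min_H\hat z'+s\}$.
2. Probe $r$ independent uniform points of $S$.
3. If all replies are at most $s$ and $\max_H\hat\sigma\le s$, report
$$L=v_N-\frac{272\,d\,s}{\beta u\sqrt N}.$$
Otherwise report $L=-\infty$.

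We first show that a bound on the lower semivariance suffices when the sample variance is small. This is a variant of known self-normalized inequalities (compare Delyon [6] and Catoni [5]). We write $y^\pm$ for positive and negative parts, and use repeatedly that

$$(y-\delta)^+\le y^2/(4\delta)\qquad(\delta>0).\tag{3}$$

**Proposition 3** *Let $Y_1,\dots,Y_N$ be iid with mean zero and average $\bar Y$. Suppose that $E(Y_1^-)^2\le\varsigma^2$, where $1\le\varsigma<\infty$. Then*

$$P\left(\bar Y>\frac{4\varsigma}{\beta\sqrt N},\ \ \frac1N\sum_j(Y_j-\bar Y)^2\le1\right)\le\beta .$$

*Proof* Put $\lambda=1/(2\varsigma\sqrt N)$ and $\Pi=\prod_j(1+\lambda Y_j)^+$. By (3),

$$E(1+\lambda Y_1)^+=1+E(\lambda Y_1^--1)^+\le1+\frac1{16N},$$

so $E\Pi\le e^{1/16}$. On the event in question, the numbers $a_j=\lambda(Y_j-\bar Y)/(1+\lambda\bar Y)$ sum to zero and satisfy $\sum_ja_j^2\le1/4$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,

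$$\Pi=(1+\lambda\bar Y)^N\prod_j(1+a_j)\ge N\lambda\bar Ye^{-1/4}\ge2e^{-1/4}/\beta .$$

Markov's inequality completes the proof, because $e^{5/16}<2$. □

**Theorem 2** *Assume A1–A3. Let $0<u\le d/2$, and suppose that*

$$r\ge8\cdot16^u\log(1/\beta),\qquad N\ge\max\left\{16u,\ \left(\frac{136\,d}{\beta u}\right)^2\right\}.$$

*Then Procedure 1 satisfies $P(L\le z^*)\ge1-3\beta$.*

*Proof* Shift and rescale the costs so that $z^*=0$ and $s=1$. Put $t_0=u/d$ and $\varsigma^2=E(f(x^*;\Lambda)^-)^2$. On the event $\{L>0\}$, all replies are at most $1$, $\hat\sigma\le1$ on $H$, and

$$\hat z(x^*)\ge v_N>\frac{272}{\beta t_0\sqrt N}.$$

If $\varsigma\le68/t_0$, Proposition 3 gives $P(L>0)\le\beta$. We therefore assume that $68/t_0<\varsigma\le\infty$.

Let $K=\{x\in H:\sigma(x)\le1\}$. Call $x$ *good* if $x\in K$ and at most $N/4$ of the indices $j>N/2$ have $|f_j(x)-z(x)|>4$. By Chebyshev's inequality, a fixed $x\in K$ fails to be good with probability at most $2^{N/2}16^{-N/4}=2^{-N/2}$. This event is independent of $S$.

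Each of the following events has probability at most $\beta$.

1. The set $S\setminus K$ occupies at least a fraction $16^{-u}/4$ of $S$, yet all replies are at most $1$. By A3, the probability is at most $(1-16^{-u}/8)^r$.
2. The points of $K$ that are not good occupy at least a fraction $16^{-u}/4$ of $S$. By Markov's inequality, the probability is at most $4\cdot16^u2^{-N/2}\le4\cdot2^{-N/4}$, and $N\ge(272/\beta)^2$.
3. We have $\hat\sigma(x^*)\le1$ and $\hat z(x^*)>4\varsigma/(\beta\sqrt N)$. This is Proposition 3 if $\varsigma<\infty$, and the event is empty otherwise.

Suppose that $L>0$ and none of these events occurs. We derive a contradiction.

First, $z$ is nearly constant on the good points of $S$. Since $\hat\sigma\le1$, fewer than $N/4$ indices have $|f_j(x)-\hat z(x)|>2$. At a good point, some $f_j(x)$ is thus within $2$ of $\hat z(x)$ and within $4$ of $z(x)$, so $|z(x)-\hat z(x)|\le6$. Also $|\hat z'-\hat z|\le\hat\sigma\le1$ on $H$, and $\hat z'$ varies by at most $1$ on $S$. Hence $z$ varies by at most $15$ over the good points of $S$.

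Next we find two good points in line with $x^*$. Let $x_0$ minimize $\hat z'$, and put

$$\Gamma=\max\{1,\hat z'(x^*)-\hat z'(x_0)\},\qquad x_1=x_0+(x^*-x_0)/\Gamma,\qquad t=t_0/\Gamma .$$

By convexity, $x_1\in S$. For $w\in S$, define

$$y=(1-t_0)w+t_0x_0,\qquad y'=(1-t)y+tx^*.$$

Then $y'=(1-t)(1-t_0)w+t(1-t_0)x_0+t_0x_1$, so both points lie in $S$. If $w$ is uniform on $S$, each of them is uniform on a subset of relative volume at least $(1-t_0)^{2d}\ge16^{-u}$. The points that are not good occupy less than a fraction $16^{-u}/2$ of $S$. So $y$ and $y'$ are both good for some $w$.

Fix these two points and let $\Lambda$ be a fresh scenario. Convexity gives

$$f(x^*;\Lambda)\ge\frac{f(y';\Lambda)-(1-t)f(y;\Lambda)}{t}.$$

The right side has standard deviation at most $2/t$, and mean $z(y)+(z(y')-z(y))/t\ge-15/t$. It follows that $\varsigma\le17/t=17\Gamma/t_0$. In particular $\varsigma$ is finite.

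Finally, $v_N>0$ and the third event does not occur, so

$$\Gamma\le2+\hat z(x^*)-v_N\le2+\frac{4\varsigma}{\beta\sqrt N}.$$

By the condition on $N$, we obtain $\varsigma\le34/t_0+\varsigma/2$. This contradicts $\varsigma>68/t_0$. □

We can now state the price of an unknown variance. Say that a program has *unit noise* if a.s. $|f(x;\Lambda)-z(x)|\le1$ for all $x\in H$. Let $D(d,N,r)$ be the infimum of those $D$ with the following property. For every $c$ and every $H$ of dimension $d$, some valid $r$-probe procedure has $P(L\ge v_N-D)\ge0.95$ whenever the program has unit noise and the replies are accurate. Validity is still required for all programs.

**Corollary 1** *Fix $\alpha\in(0,1/4]$. There are positive constants $C_1,C_2$, depending only on $\alpha$, such that*

$$\frac{C_1}{\sqrt N}\left(1+\frac d{\log r}\right)\le D(d,N,r)\le\frac{C_2}{\sqrt N}\left(1+\frac d{\log r}\right)$$

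*for all $d\ge1$, all $r\ge(8\log(3/\alpha))^2$ and all even $N\ge(816\,d/\alpha)^2$.*

*Proof* For the upper bound, use Procedure 1 with $s=2$, $\beta=\alpha/3$ and $u=\min\{d/2,(\log r)/6\}$. Then $u\ge1/2$ and $16^u\le\sqrt r$, so Theorem 2 applies. Under unit noise, both checks in Step 3 always succeed.

For the lower bound, take the reference program of Theorem 1, where $v_N$ is an average of fair signs. Suppose that $D$ has the defining property. Validity gives $P(v_N>D)\le0.3$, so $D\ge1/(4\sqrt N)$ by the Berry–Esseen theorem. If $k\le d+1$, Theorem 1 also gives

$$P\left(v_N\le D-\frac{d+1}{4k\sqrt N}\right)\ge\frac56-\frac14-0.05>\frac12,$$

so $D\ge(d+1)/(4k\sqrt N)$. If $k>d+1$, this last inequality follows from the first. □

Thus the dimension-free accuracy of (2) can be recovered with exponentially many probes, and with no fewer.

## 4 Replacing $\sigma(x^*)$ by probing alone

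Procedure 1 maximizes a sample variance over $H$, which is a nonconvex problem. Method 1 was designed to avoid such a step, and we now remove it.

The probes are drawn from a Gibbs density, as in simulated annealing (Kalai and Vempala [9]). The costs are first truncated from below, in the spirit of [5], relative to their conditional value-at-risk [15]. The parameters are again $s>0$, $\beta\in(0,1)$ and $u>0$.

**Procedure 2**

1. Put $\tau=7s/\sqrt{\beta uN}$, and define
$$U(x)=\max\Big\{\sum_jp_jf_j(x):\ 0\le p_j\le\tfrac2N,\ \sum_jp_j=1\Big\},$$
$$g(x)=\frac1N\sum_j\max\{f_j(x),\,U(x)-N\tau\}.$$
2. Probe $r$ independent points from the law $\rho$ on $H$ with density proportional to $e^{-g/\tau}$.
3. Accept the level $s$ if all replies are at most $s$.

The function $g$ is convex, so $\rho$ is log-concave and can be approximately sampled by random walks [12]. Each evaluation of $g$ requires $N$ subproblems.

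Call the level $s$ *sound* if some $x\in H$ has $\sigma(x)\le s$ and $z(x)<z^*+2d\tau$. Soundness is a property of the program and does not depend on the sample.

**Theorem 3** *Assume A1–A3. Suppose that*

$$N\ge\max\{5d,9u\},\qquad r\ge6000\,\beta^{-2}e^u\log(4/\beta).$$

*If $s$ is not sound, Procedure 2 accepts it with probability at most $\beta$.*

*Proof* Normalize so that $z^*=0$ and $\tau=1$. Put $\epsilon^2=s^2/N=\beta u/49$ and $K=\{x\in H:\sigma(x)\le s\}$. By hypothesis, $z\ge2d$ on $K$. We show that $\rho$ is likely to give $H\setminus K$ a mass bounded away from zero. We may assume that $Z=\int_Ke^{-z}dx>0$, since otherwise $\rho(H\setminus K)=1$.

The definition of $U$ gives, for every real $t$,

$$U(x)\le t+\frac2N\sum_j(f_j(x)-t)^+.\tag{4}$$

It also shows that $U(x)<t$ only if more than half of the $f_j(x)$ are below $t$.

*Step 1: a shell just outside $K$.* Let $\gamma=\beta/48$. We construct a deterministic set $K'\subseteq H\setminus K$ with $\int_{K'}e^{-z}dx\ge\gamma Z$, such that for each $x\in K'$,

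$$f(x;\Lambda)=\lambda+\zeta,\qquad\operatorname{var}\lambda\le4s^2,\qquad\zeta\ge0,\qquad E\zeta\le4\gamma .\tag{5}$$

Use polar coordinates $x=x^*+t\theta$. Fix a direction for which the compact set $K_\theta=\{t>0:x^*+t\theta\in K\}$ has positive length. Put

$$\phi(t)=z(x^*+t\theta),\qquad G(t)=\phi(t)-(d-1)\log t,$$

so that $e^{-z}dx=e^{-G(t)}dt\,d\theta$. Let

$$a=\min K_\theta,\qquad w=\int_{K_\theta}e^{G(a)-G(t)}dt .$$

The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(a)\ge2d$. For $t\ge a$, therefore, $\phi(t)-\phi(a)\ge2d(t-a)/a$, and

$$G(t)-G(a)\ge\tfrac12(\phi(t)-\phi(a))\ge d(t-a)/a .\tag{6}$$

Hence $w\le a/d$.

The interval $[a,a+w/2)$ contributes at most $w/2$ to $w$. So $K_\theta$ has a smallest point $a'\ge a+w/2$. Let $\nu=(\phi(a')-\phi(a))/(a'-a)$. By convexity and (6),

$$\frac w2\le\int_{a'}^\infty e^{-\nu(t-a)/2}dt\le\frac2\nu ,$$

that is, $\nu\le4/w$.

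On this ray, let $K'$ consist of the points with $a-\gamma w\le t<a$. For such $t$,

$$\phi(t)\le\phi(a)-2d(a-t)/a,\qquad\log(a/t)\le2(a-t)/a,$$

so $G(t)\le G(a)$. This interval therefore has mass at least $\gamma we^{-G(a)}=\gamma\int_{K_\theta}e^{-G}dt$. Both $a$ and $w$ are measurable in $\theta$, and integration gives $\int_{K'}e^{-z}dx\ge\gamma Z$.

To obtain (5), put $\mu=(a-t)/(a'-a)\le1/2$ and

$$\lambda=(1+\mu)f(x^*+a\theta;\Lambda)-\mu f(x^*+a'\theta;\Lambda).$$

Its standard deviation is at most $(1+2\mu)s\le2s$. Convexity gives $\zeta=f(x;\Lambda)-\lambda\ge0$, and

$$E\zeta=\phi(t)-\phi(a)+(a-t)\nu\le4\gamma .$$

*Step 2: the shell keeps its mass in the sample.* Fix $x\in K'$ and apply (5) to each scenario. Put $\xi_j=\lambda_j-E\lambda$ and $Q=N^{-1}\sum_j\xi_j^2$, and let bars denote averages over $j$. We have

$$\max\{f_j,U-N\}-E\lambda\le\max\{\xi_j,-N/2\}+\zeta_j+(U-E\lambda-N/2)^+ .$$

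By (3), the first term on the right is at most $\xi_j+\xi_j^2/(2N)$. By (4), $U-E\lambda\le2\sqrt Q+2\bar\zeta$, so (3) bounds the last term by $2Q/N+2\bar\zeta$. Since $E\lambda\le z(x)$ and $\bar\xi\le1+\bar\xi^2/4$,

$$g(x)-z(x)-1\le\frac{\bar\xi^2}4+\frac{5Q}{2N}+3\bar\zeta .$$

Consequently $E(g(x)-z(x)-1)^+\le11\epsilon^2+12\gamma$.

Average $(g-z-1)^+$ over $K'$ with weight $e^{-z}$. By Markov's inequality, this average is at most $1+44u/49$ with probability at least $1-\beta/4$. Jensen's inequality then gives

$$\int_{H\setminus K}e^{-g}dx\ge\frac\beta{48}\,e^{-2-44u/49}Z .\tag{7}$$

*Step 3: the mass inside $K$.* Split $K$ into the random sets $K^+=K\cap\{U\ge z-N\}$ and $K^-=K\setminus K^+$. For fixed $x\in K$, put $Y_j=(f_j(x)-z(x))/N$. If $x\in K^+$, then $g(x)-z(x)\ge\sum_j\max\{Y_j,-2\}$.

The inequality $e^{-\max\{y,-2\}}\le1-y+2y^2$ holds for all real $y$. Since $EY_j=0$ and $EY_j^2\le\epsilon^2/N$, independence yields $E\int_{K^+}e^{-g}dx\le e^{2\epsilon^2}Z$. With probability at least $1-\beta/4$, therefore,

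$$\int_{K^+}e^{-g}dx\le\frac4\beta\,e^{2u/49}Z .\tag{8}$$

*Step 4: $\rho(K^-)\le1/2$ with probability at least $1-\beta/4$.* No exponential moment is available on $K^-$, so we compare volumes instead. Put $\omega=s/N$, so that $\omega^2\le\beta/441$, and let $\Delta_i=2^iN$ for $i\ge0$.

By (4), $g-z\le(3/N)\sum_j(f_j-z)^+$. Together with the remark after (4), this gives, for $x\in K$,

$$P(g(x)>z(x)+\Delta_i)\le9\omega^24^{-i},\qquad P(U(x)<z(x)-\Delta_i)\le(2\omega2^{-i})^N .\tag{9}$$

Let $z_K=\min_Kz$, $g_0=\min_Hg$, and $K_i=K\cap\{z\le z_K+5\Delta_i\}$. Let $\mathcal E$ be the event that $g_0\le z_K+N$ and that, for every $i$, $g\le z+\Delta_i$ on at least half the volume of $K_i$. By (9) and Markov's inequality,

$$P(\mathcal E^c)\le9\omega^2+18\omega^2\sum_{i\ge0}4^{-i}=33\omega^2.$$

Contracting $H$ by the factor $1/2$ toward a minimizer of $g$ shows that $\int_He^{-(g-g_0)/2}dx\le2^d\int_He^{-(g-g_0)}dx$. Hence

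$$\rho(g>g_0+N)\le2^de^{-N/2}<1/4 .\tag{10}$$

The rest of $K^-$ is covered by the sets

$$B_i=\{x\in K:\ g(x)\le g_0+N,\ \ \Delta_i<z(x)-U(x)\le2\Delta_i\}.$$

Suppose that $\mathcal E$ occurs and $x\in B_i$. Since $U\le g+N$,

$$z_K\le z(x)\le g_0+4\Delta_i\le z_K+5\Delta_i .$$

Thus $B_i\subseteq K_i$. Moreover, if $B_i$ is nonempty, then $g\le z_K+6\Delta_i\le g_0+10\Delta_i$ on half of $K_i$.

Contract that half by the factor $d/(10\Delta_i)$ toward a minimizer of $g$. On the image, $g\le g_0+d$. So the density of $\rho$ is everywhere at most $2(10e\Delta_i/d)^d/\operatorname{vol}K_i$, and

$$\rho(B_i)\le V_i\equiv2\left(\frac{10e\Delta_i}d\right)^d\frac{\operatorname{vol}\{x\in K_i:\ U(x)<z(x)-\Delta_i\}}{\operatorname{vol}K_i}.$$

(If $\operatorname{vol}K_i=0$, take $V_i=0$.) Because $N\ge5d$, we have $(10eN/d)^d\le e^N$. Using (9), $N\ge5$ and $\omega\le1/21$, we get

$$E\sum_iV_i\le2(2e\omega)^N\sum_i2^{-i(N-d)}\le3\omega^2 .$$

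So $\sum_iV_i\le1/4$ except with probability $12\omega^2$. With (10), this proves the claim, because $45\omega^2<\beta/4$.

*Step 5: conclusion.* With probability at least $1-3\beta/4$, Steps 2–4 give

$$\rho(H\setminus K)+\rho(K^+)\ge\frac12,\qquad\rho(H\setminus K)\ge\frac{\beta^2e^{-u}}{192e^2}\,\rho(K^+).$$

Hence $\rho(H\setminus K)\ge\beta^2e^{-u}/3000$. By A3, each probe then returns a reply above $s$ with conditional probability at least $\beta^2e^{-u}/6000$. The chance that none does is at most $\beta/4$. □

To obtain a confidence bound, fix deterministic levels $s_1>\dots>s_J>0$. Test them in this order with Procedure 2, reusing the scenarios from the decomposition run, and stop at the first rejection. Let $\hat s$ be the last level accepted, with $\hat s=\infty$ if there is none.

**Corollary 2** *Let $v$ be the master value after a fixed number of iterations of either algorithm of [7], with constant batch size $n$ and $M$ distinct batches. Put $N=Mn$, and assume A1–A3 and the conditions of Theorem 3 on $N$ and $r$. Then*

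$$P\left(z^*\ge v-\hat s\,\sqrt{\frac M{\beta n}}\left(1+\frac{14\,d}{M\sqrt u}\right)\right)\ge1-2\beta .$$

*With accurate replies, no level that is at least $2\sup_H\sigma$ is rejected.*

*Proof* Every level above a sound level is sound. The largest unsound level, if there is one, is accepted with probability at most $\beta$. Outside that event, either $\hat s=\infty$ or $\hat s\ge s^\circ$, the smallest sound level.

If $s^\circ$ exists, fix a point $x^\circ$ that witnesses its soundness. As in [7], each cut lies below the average cost of its batch. So $v$ is at most the largest of the $M$ batch averages at $x^\circ$. By Chebyshev's inequality, with probability at least $1-\beta$,

$$v\le z(x^\circ)+s^\circ\sqrt{\frac M{\beta n}}\le z^*+\frac{14\,d\,s^\circ}{\sqrt{\beta uN}}+s^\circ\sqrt{\frac M{\beta n}} .$$

This proves the first assertion. The second is immediate. □

Take $u=1$. Under independent sampling, the inflation factor tends to one as the iteration count grows beyond $d$. Under common random numbers it is of order $d$, which by Theorem 1 is optimal for any fixed number of probes.

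For $M=1$, one level, and large $r$, we may take $u=\frac12\log r$ when $N\ge9u$. The factor is then $O(1+d/\sqrt{\log r})$. We do not know whether probing alone can attain the order $1+d/\log r$ of Corollary 1.

## 5 Extensions

*Extension 1: Variances estimated from $\ell$ scenarios*

Suppose that $E(f(x;\Lambda)-z(x))^4\le\kappa\sigma^4(x)<\infty$ on $H$. Let $s_\ell^2(\chi)$ be the unbiased sample variance from $\ell\ge4\kappa$ fresh scenarios. Then $\operatorname{var}s_\ell^2(\chi)\le\kappa\sigma^4(\chi)/\ell$, and Cantelli's inequality shows that $\bar\sigma(\chi)=\sqrt2\,s_\ell(\chi)$ satisfies A3.

The coverage statement of Corollary 2 is then non-asymptotic in the iteration count and in $n$, $r$ and $\ell$, as sought in [7]. Theorem 1 does not apply to procedures that are required to be valid only on this smaller class.

*Extension 2: More accurate probes*

Suppose that replies lie in $[\sigma(\chi),(1+\delta)\sigma(\chi)]$ for some $\delta>0$. In the proof of Theorem 1, replace the reply $2$ by $1+\delta$ and multiply $R$ by $\sqrt{(2\delta+\delta^2)/3}$. The lower bound is multiplied by the same factor. So any fixed relative accuracy gives the same order.

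*Extension 3: Variance reduction*

Theorems 2 and 3 use only that the $f_j$ are iid continuous convex functions with mean $z$. Importance sampling from a fixed distribution preserves this structure, as do control variates that are affine in $x$ with fixed coefficients. Both theorems therefore cover these modifications, with $\sigma^2(\cdot)$ taken to be the variance of the modified cost.
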